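\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ass}[theorem]{Assumption}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\W}{\mathbb{W}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Res}{\mathrm{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Controllability of the full state]{Approximate controllability of the full state of a neutral integro-differential equation with completely monotone memory}
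\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a neutral integro-differential equation with infinite memory in a Banach space. The principal operator generates an analytic semigroup and has compact resolvent, and the two memory kernels are scalar and completely monotone. We determine when the full state, that is, the present value together with the internal variables that store the past, is approximately controllable. Unless the control operator has dense range in a weak sense, this happens if and only if the memoryless system is approximately controllable and three measures are pairwise mutually singular: Lebesgue measure and the Bernstein measures of the two resolvent kernels. The criterion does not depend on the control time and persists under bounded nonlinearities. For linear heat conduction controlled from a non-dense open subset, it decides exactly when the energy can be made, and kept, arbitrarily small. Finally, we show that no criterion on the kernels alone exists if only the future temperature is to be small. For an explicit family of kernels, the answer changes when the largest distance to the control region crosses a prescribed length.
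\end{abstract}
\maketitle

\section{Introduction}

Let $\W$ and $\U$ be complex Banach spaces and let $J=[0,T]$. This article concerns the neutral control system
\begin{equation}\label{SEq}
\left\{\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\Big[w(t)+\int_{-\infty}^t k_1(t-s)w(s)\dd s\Big]&=\A w(t)+\int_{-\infty}^t k_2(t-s)\A w(s)\dd s\\
&\quad+\B u(t)+f(t,w_t),\quad t\in(0,T],\\
w_0&=\psi .
\end{aligned}\right.
\end{equation}
The operator $\A$ generates an analytic semigroup on $\W$, the operator $\B:\U\to\W$ is bounded, and $w_t(\theta)=w(t+\theta)$ for $\theta\le0$. The kernels are completely monotone:
\begin{equation}\label{ker}
k_j(t)=\int_{(0,\infty)}e^{-\mu t}\dd\nu_j(\mu),\qquad j=1,2 .
\end{equation}
The positive measures $\nu_j$ are called the \emph{relaxation measures}.

For $\A=\Delta$, this is the model of Coleman and Gurtin \cite{CG} and Nunziato \cite{Nu} for heat conduction with fading memory. The kernel $k_1$ acts in the internal energy and $k_2$ in the heat flux. Motivated by this model, Arora and Nandakumaran \cite{AN} studied neutral equations in reflexive spaces with uniformly convex dual. For bounded $f$ and a compact resolvent, they showed that $w(T)$ can be steered close to any target whenever this is possible for the linear equation.

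The value $w(T)$, however, is not the state of the system. A body whose temperature vanishes at time $T$ will in general warm up or cool down afterwards. In the linear equation, the past acts on the future through the \emph{internal variables}
\begin{equation}\label{intvar}
y(t,\mu)=\int_{-\infty}^t e^{-\mu(t-s)}w(s)\dd s .
\end{equation}
The pair $(w(t),y(t,\cdot))$ is the \emph{full state}. State spaces of this kind go back to Desch and Miller \cite{DM} and Staffans \cite{St}, and for heat conduction they carry the natural energy. To control the material, one has to control this pair.

Much is known about $w(T)$ alone. Its approximate controllability for heat equations with memory was proved by Barbu and Iannelli \cite{BI}, and for further classes of kernels in \cite{HP,Pa}. Null controllability generally fails \cite{GI,HP}, also for space-dependent kernels \cite{SV}. As for the memory, Ivanov and Pandolfi \cite{IP} showed that it prevents exact control to rest, and Chaves-Silva, Zhang and Zuazua \cite{CZZ} obtained exact results for special kernels by moving the control region. The closest work to ours is that of Chowdhury, Mitra, Ramaswamy and Renardy \cite{CMRR}. They proved approximate controllability results for velocity and stresses in viscoelastic flows with a discrete set of relaxation modes. We know of no result that treats general relaxation measures, or two interacting kernels, for the full state.

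We solve this problem for all kernels \eqref{ker} when $\A$ has compact resolvent. Let $r_j$ be the resolvent kernel of $k_j$, defined by $r_j+k_j*r_j=k_j$. It is again completely monotone, $r_j(t)=\int e^{-\mu t}\dd\varrho_j(\mu)$, and we call $\varrho_j$ the \emph{creep measure}. The decisive condition is
\begin{equation}\label{S}\tag{S}
\varrho_1,\ \varrho_2\ \text{and Lebesgue measure are pairwise mutually singular.}
\end{equation}
Suppose that $\B^*$ annihilates a nonzero element of $D(\A^*)$, as it does for the heat equation controlled from a non-dense open set. Our main result, Theorem \ref{main}, states that \emph{the full state of the linear system is approximately controllable if and only if the memoryless system $w'=\A w+\B u$ is approximately controllable and \eqref{S} holds}. If $\B^*$ annihilates no such element, the full state is approximately controllable for all kernels \eqref{ker}. No geometric property of $\W$ is needed.

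There are thus exactly two ways in which the memory can defeat the control. The first is an absolutely continuous part in a relaxation measure, however small. The second is a resonance between the two kernels, and it requires the neutral term. Atomic and singular continuous spectra cause no other difficulty, and no gap condition is needed.

Section \ref{semi} extends the criterion to bounded nonlinearities. Section \ref{app} applies it to heat conduction, and also shows that the energy is the right place to look for a criterion on the kernels. If one asks only for a small future temperature, a geometric condition can appear that is independent of the control time (Theorem \ref{geo}).

The proofs use the Hilbert spaces of Cauchy transforms of de Branges \cite{dB} and Clark \cite{Cl}, and Poltoratski's theorem \cite{Po}. The role of singular measures is modelled on the Aronszajn--Donoghue theory of rank one perturbations \cite{Ar,Do}. In Theorem \ref{geo} we continue a Laplace transform around its branch points, an idea used for inverse source problems of irrational fractional order by Janno and Kian \cite{JK}; see also \cite{Ja}.

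\section{Preliminaries}

We write $\langle\cdot,\cdot\rangle$ for the bilinear pairing of $\W$ and $\W^*$, and $\Res(z,\A)=(z-\A)^{-1}$. The space $D_1(\A)$ is $D(\A)$ with the graph norm $\|\cdot\|_1$. A measure is called \emph{singular} if it is singular with respect to Lebesgue measure. The following conditions are in force throughout.
\begin{enumerate}
\item[\textbf{(Cd1)}] $\A$ generates an analytic $C_0$-semigroup on $\W$, and $\B\in\mathcal L(\U;\W)$. We fix $z_0>0$ with $[z_0,\infty)\subset\rho(\A)$.
\item[\textbf{(Cd2)}] The kernels are given by \eqref{ker}, with $\int(1+\mu)^{-1}\dd\nu_j<\infty$. Either kernel may vanish, or be unbounded at $t=0$.
\end{enumerate}

\subsection{Memory kernels and Pick functions}
For $\lambda\in\C\setminus(-\infty,0]$, put
\[
\widehat k_j(\lambda)=\int\frac{\mathrm d\nu_j(\mu)}{\lambda+\mu},\qquad a=\lambda(1+\widehat k_1),\qquad b=1+\widehat k_2,\qquad \Phi=\frac ab .
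\]
The functions $1+\widehat k_j$ have no zeros in this domain. We also set
\[
\mathrm dm=\mu\dd\nu_1+\mathrm d\nu_2,\qquad\text{so that}\quad\int(1+\mu)^{-2}\dd m<\infty .
\]
The function $\widehat k_j/(1+\widehat k_j)$ takes values in $[0,1)$ on $(0,\infty)$, tends to $0$ at $+\infty$, and has nonpositive imaginary part in the upper half-plane. It is therefore a Stieltjes function \cite[Chapter 7]{SSV}. This gives the creep measures on $(0,\infty)$:
\begin{equation}\label{creep}
\frac1{1+\widehat k_j(\lambda)}=1-\int\frac{\mathrm d\varrho_j(\mu)}{\lambda+\mu},\qquad \int\frac{\mathrm d\varrho_j(\mu)}{\mu}\le1 .
\end{equation}

A \emph{Pick function} is a holomorphic function $H$ on $\C\setminus\R$ with $H(\bar\lambda)=\overline{H(\lambda)}$ and $\operatorname{Im}H\ge0$ in the upper half-plane. It has a unique representation
\[
H(\lambda)=c+c_H\lambda-\int_\R\Big(\frac1{\lambda+\mu}-\frac{\mu}{1+\mu^2}\Big)\dd m_H(\mu),
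\]
where $c\in\R$, $c_H\ge0$, and $m_H$ is a positive measure with $\int(1+\mu^2)^{-1}\dd m_H<\infty$. Let $\K(H)$ be the Hilbert space of the functions
\[
g(\lambda)=c_H\xi+\int\frac{\eta(\mu)}{\lambda+\mu}\dd m_H(\mu),\qquad \|g\|^2=c_H|\xi|^2+\int|\eta|^2\dd m_H ,
\]
on $\C\setminus\R$, where $\xi\in\C$ and $\eta\in\mathrm L^2(m_H)$. By Stieltjes inversion, $g$ determines $\eta$ and $c_H\xi$.

\begin{lem}\label{pick}
Let $H$ be a nonconstant Pick function. Then $-1/H$ is a Pick function, and the following hold.
\begin{itemize}
\item[(a)] The absolutely continuous parts of $m_H$ and $m_{-1/H}$ have the same null sets.
\item[(b)] The map $g\mapsto g/H$ is unitary from $\K(H)$ onto $\K(-1/H)$.
\end{itemize}
\end{lem}
\begin{proof}
The limit $H(-\mu+i0)$ is finite and nonzero almost everywhere. The two densities in (a) are $\pi^{-1}\operatorname{Im}H$ and $\pi^{-1}\operatorname{Im}H/|H|^2$, evaluated at $-\mu+i0$. For (b), the reproducing kernel of $\K(H)$ is $(H(\lambda)-\overline{H(\lambda')})/(\lambda-\overline{\lambda'})$. Replacing $H$ by $-1/H$ divides it by $H(\lambda)\overline{H(\lambda')}$.
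\end{proof}

The functions $a$, $-b$ and $H_z:=a-zb$, for $z>0$, are Pick functions. We have $c_a=c_{H_z}=1$, $c_{-b}=0$ and
\[
m_a=\mu\nu_1,\qquad m_{-b}=\nu_2,\qquad m_{H_z}=\mu\nu_1+z\nu_2 .
\]
Hence all the spaces $\K(H_z)$ coincide with $\K:=\K(H_1)$, with equivalent norms, and $\K$ contains $\K(a)$ and $\K(-b)$. Moreover, \eqref{creep} gives
\begin{equation}\label{inv}
m_{1/b}=\varrho_2,\qquad m_{-1/a}=\mu^{-1}\varrho_1+\Big(1-\int\mu^{-1}\dd\varrho_1\Big)\delta_0 .
\end{equation}
By Lemma \ref{pick}(a), condition \eqref{S} therefore holds if and only if
\begin{equation}\label{S2}
m\ \text{is singular}\quad\text{and}\quad m_{-1/a}\perp m_{1/b}.
\end{equation}

\subsection{Boundary values of Cauchy transforms}
For $\mu\in\R$ and $j\in\mathbb N$, let $\lambda_j(\mu)=-\mu+i/j$. Write $\mathcal C\sigma(\lambda)=\int(\lambda+\mu)^{-1}\dd\sigma(\mu)$. We denote by $\mathrm d\tau/\mathrm d\sigma$ the density of the part of $\tau$ that is absolutely continuous with respect to $\sigma$.

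\begin{theorem}[Poltoratski \cite{Po}; see also \cite{JL}]\label{polt}
Let $\sigma$ be a finite positive singular measure on $\R$, and let $\tau$ be a finite complex measure. Then, for $\sigma$-almost every $\mu$,
\[
|\mathcal C\sigma(\lambda_j(\mu))|\to\infty\quad\text{and}\quad\frac{\mathcal C\tau(\lambda_j(\mu))}{\mathcal C\sigma(\lambda_j(\mu))}\to\frac{\mathrm d\tau}{\mathrm d\sigma}(\mu)\qquad\text{as }j\to\infty .
\]
\end{theorem}

The first limit is classical. The second is often stated for $\tau$ absolutely continuous with respect to an arbitrary finite positive measure, at almost every point of its singular part. The form above follows by comparing both $\sigma$ and $\tau$ with $\sigma+|\tau|$.

\begin{lem}\label{bv}
Let $H$ be a Pick function with $c_H>0$ and $m_H$ singular, and let $\sigma=m_{-1/H}$. All limits below are taken along $\lambda_j(\mu)$ and hold for $\sigma$-almost every $\mu$.
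\begin{itemize}
\item[(a)] If $P$ is a Pick function, then $-HP\to\mathrm dm_P/\mathrm d\sigma$.
\item[(b)] Every $g\in\K(H)$ has a finite limit. If this limit is zero $\sigma$-almost everywhere, then $g=0$.
\item[(c)] If $g_n\in\K(H)$ and $\sum_n\|g_n\|<\infty$, then $\sup_{j,n}|g_n(\lambda_j(\mu))|<\infty$.
\end{itemize}
\end{lem}
\begin{proof}
The measure $\sigma$ is singular by Lemma \ref{pick}(a), and $c_{-1/H}=0$. By Lemma \ref{pick}(b), $g/H=\mathcal C(\phi\sigma)$ for some $\phi\in\mathrm L^2(\sigma)$. Restrict all measures to a bounded open interval $I$. Near the points $-\mu$ with $\mu\in I$, the functions $1/H$, $-P$ and $g/H$ differ by bounded terms from the Cauchy transforms of the restrictions of $\sigma$, $m_P$ and $\phi\sigma$. Theorem \ref{polt} now gives (a), and shows that $g=(g/H)/(1/H)\to\phi(\mu)$. This proves (b).

For (c), let $\xi_n$ be independent standard complex Gaussian variables. Almost surely, $g^\xi=\sum\xi_ng_n$ converges in $\K(H)$. By (b) and Fubini's theorem, for $\sigma$-almost every $\mu$ the sequence $g^\xi(\lambda_j(\mu))$ is almost surely bounded. Its $j$th term is Gaussian with variance $V_j=\sum_n|g_n(\lambda_j(\mu))|^2$. Therefore
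\[
\mathbb P\Big(\sup_j|g^\xi(\lambda_j(\mu))|\le M\Big)\le\inf_j\frac{M^2}{V_j}.
\]
The left side is positive for large $M$, so $\sup_jV_j<\infty$.
\end{proof}

Part (c) is a weak form of the vector-valued results in \cite{KP}. It will allow us to work in an arbitrary Banach space.

\subsection{Resolvent operator}
As $|\lambda|\to\infty$ in any sector $|\arg\lambda|\le\theta<\pi$, we have $\widehat k_j(\lambda)\to0$, and so $\Phi(\lambda)/\lambda\to1$. By (Cd1), there are $r>0$ and $\theta\in(\pi/2,\pi)$ such that
\[
\F(\lambda):=(a(\lambda)-b(\lambda)\A)^{-1}=b(\lambda)^{-1}\Res(\Phi(\lambda),\A)
\]
is holomorphic on $\Sigma=\{|\arg(\lambda-r)|<\theta\}$, and satisfies there
\[
\|\F(\lambda)\|_{\mathcal L(\W)}\le C/|\lambda|,\qquad\|\F(\lambda)\|_{\mathcal L(\W;D_1(\A))}\le C .
\]
For $x\in\W$, we have $\lambda\F(\lambda)x\to x$ and $\|\F(\lambda)x\|_1\to0$ as $\lambda\to+\infty$.

Let $\Gamma\subset\Sigma$ be the upward oriented boundary of a sector with vertex $r+1$ and half-angle in $(\pi/2,\theta)$. We use the following standard fact \cite[Section 2.6]{ABHN}. If $Q$ is holomorphic and $O(1/|\lambda|)$ on $\Sigma$, then $(2\pi i)^{-1}\int_\Gamma e^{\lambda t}Q(\lambda)\dd\lambda$ is analytic and exponentially bounded for $t>0$, and has Laplace transform $Q$. Its limit at $t=0$ is $\lim_{\lambda\to+\infty}\lambda Q(\lambda)$, when the latter exists. In particular, the \emph{resolvent operator}
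\[
\mathscr R(t)=\frac1{2\pi i}\int_\Gamma e^{\lambda t}\F(\lambda)\dd\lambda\quad(t>0),\qquad\mathscr R(0)=\mathrm I,
\]
is strongly continuous on $[0,\infty)$ and norm continuous on $(0,\infty)$. It is compact for $t>0$ if $\A$ has compact resolvent.

\subsection{State space and mild solution}
We use the two spaces
\[
\X=\W\times\mathrm L^2(m;\W),\qquad\X_1=D_1(\A)\times\mathrm L^2(m;D_1(\A)),
\]
with the $\ell^2$ product norms. The second is dense in the first. Our positive results will hold in $\X_1$ and our negative results in $\X$, so the choice of a norm between the two does not matter for a localized control.

A history $\psi:(-\infty,0]\to\W$ is \emph{admissible} if it is strongly measurable with values in $D_1(\A)$ on $(-\infty,0)$, and $\mu\mapsto\int_{-\infty}^0e^{\mu s}\|\psi(s)\|_1\dd s$ belongs to $\mathrm L^2(m)$. Bounded compactly supported $D_1(\A)$-valued histories are admissible. For such $\psi$, and for every admissible $\psi$, put
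\[
y_\psi(\mu)=\int_{-\infty}^0e^{\mu s}\psi(s)\dd s,\qquad f_\psi(t)=\int\mu e^{-\mu t}y_\psi\dd\nu_1+\int e^{-\mu t}\A y_\psi\dd\nu_2 .
\]
The term $f_\psi$ is the contribution of the history to \eqref{SEq}. It is locally integrable on $[0,\infty)$ by the Cauchy--Schwarz inequality and (Cd2).

When $f\ne0$, we also require $\psi$ to lie in a phase space $\mathfrak B$ satisfying the Hale--Kato axioms \cite{HMN}. We need only one consequence of these. If $w_0=\psi\in\mathfrak B$ and $w|_J$ is continuous, then $t\mapsto w_t$ is continuous in $\mathfrak B$ and $\|w_t\|_{\mathfrak B}\le C(\|\psi\|_{\mathfrak B}+\sup_J\|w\|)$.

\begin{Def}
As in \cite{AN}, a \emph{mild solution} of \eqref{SEq} is a function $w$ with $w_0=\psi$ and $w|_J\in C(J;\W)$ such that
\[
w(t)=\mathscr R(t)\psi(0)+\int_0^t\mathscr R(t-s)\big[\B u(s)+f_\psi(s)+f(s,w_s)\big]\dd s,\qquad t\in J .
\]
Its \emph{full state} is $X(t)=(w(t),y(t,\cdot))$, with $y$ as in \eqref{intvar}. The system is \emph{full-state approximately controllable} on $J$ if, for every admissible $\psi$, every $X^1\in\X$ and every $\epsilon>0$, there are $u\in\mathrm L^2(J;\U)$ and a mild solution with $\|X(T)-X^1\|_\X\le\epsilon$.
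\end{Def}

We have $X(t)\in\X$ because $\int_0^te^{-\mu s}\dd s\le(1+t)/(1+\mu)$. For $x\in\W$, define
\[
\mathscr S(t)x=\Big(\mathscr R(t)x,\ \int_0^te^{-\mu(t-s)}\mathscr R(s)x\dd s\Big),\qquad\iota_\lambda x=\Big(x,\ \frac{x}{\lambda+\mu}\Big).
\]
The function $\mathscr S(\cdot)x$ is continuous and exponentially bounded in $\X$, with Laplace transform $\iota_\lambda\F(\lambda)x$. Inverting the transform for each fixed $\mu$ gives
\begin{equation}\label{Sint}
\mathscr S(t)=\frac1{2\pi i}\int_\Gamma e^{\lambda t}\iota_\lambda\F(\lambda)\dd\lambda,\qquad t>0 .
\end{equation}
Since $|\lambda+\mu|\ge c(1+\mu)$ on $\Sigma$, the function $\iota_\lambda\F(\lambda)$ is bounded there in $\mathcal L(\W;\X_1)$. Thus $\mathscr S$ is analytic from $(0,\infty)$ into $\mathcal L(\W;\X_1)$.

\begin{Ass}
We shall refer to the following hypotheses.
\begin{enumerate}
\item[\textit{(H0)}] The vectors $\Res(z,\A)\B u$, with $z>z_0$ and $u\in\U$, span a dense subspace of $\W$.
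\item[\textit{(H1)}] $\A$ has compact resolvent.
\item[\textit{(H2)}] The map $f:J\times\mathfrak B\to\W$ is strongly measurable in its first variable and continuous in its second, and $\|f(t,\phi)\|\le\gamma(t)$ for some $\gamma\in\mathrm L^1(J)$.
\end{enumerate}
\end{Ass}

Hypothesis (H0) is the usual resolvent form of approximate controllability of $w'=\A w+\B u$. Unlike the hypothesis of the same name in \cite{AN}, it does not involve the memory.

\section{Linear control system}

In this section $f=0$. The full state at time $T$ is the uncontrolled state plus
\[
\mathrm L_Tu=\int_0^T\mathscr S(T-s)\B u(s)\dd s .
\]
Full-state approximate controllability therefore means that $\mathrm L_T$ has dense range in $\X$. Let $\mathcal D=C_c^\infty((0,T);\U)$. By \eqref{Sint}, $\mathrm L_T\mathcal D\subset\X_1$.

\subsection{The dual problem}
For $\Lambda\in\X_1^*$ and $x\in D(\A)$, set
\[
g_x(\lambda)=\Lambda(\iota_\lambda x),\qquad\lambda\in\C\setminus(-\infty,0].
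\]
Apply the Riesz representation theorem to the functional $(\xi,\eta)\mapsto\Lambda(\xi x,\eta x)$ on $\C\times\mathrm L^2(m)$. It shows that
\begin{equation}\label{gx}
g_x\in\K,\qquad\|g_x\|_\K\le\|\Lambda\|\,\|x\|_1 ,
\end{equation}
and that $g_x=0$ only if this functional vanishes. The elements $(\xi x,\eta x)$ span a dense subspace of $\X_1$. Hence $\Lambda=0$ as soon as $g_x=0$ for all $x$ in a dense subspace of $D_1(\A)$.

\begin{lem}\label{dual}
Assume (H1), and let $\Lambda\in\X_1^*$ vanish on $\mathrm L_T\mathcal D$. Then
\begin{equation}\label{ident}
\Lambda\big(\iota_\lambda\Res(\Phi(\lambda),\A)\B u\big)=0
\end{equation}
for all $u\in\U$ and all $\lambda\in\C\setminus(-\infty,0]$ such that $\Phi(\lambda)\in\rho(\A)$.
\end{lem}
\begin{proof}
Testing with controls $\chi(t)u$ shows that $\Lambda(\mathscr S(t)\B u)=0$ on $(0,T)$. By analyticity, this holds for all $t>0$. The function $Q(\lambda)=\Lambda(\iota_\lambda\F(\lambda)\B u)$ is bounded on $\Sigma$. Hence $Q(\lambda)/\lambda$ is the Laplace transform of
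\[
\frac1{2\pi i}\int_\Gamma e^{\lambda t}Q(\lambda)\frac{\mathrm d\lambda}\lambda .
\]
By \eqref{Sint}, this function of $t$ has derivative zero. So $Q$ is constant. Since $\|\F(\lambda)\B u\|_1\to0$ as $\lambda\to+\infty$, the constant is zero.

By (H1), the spectrum of $\A$ is closed and discrete. As $\Phi$ is not constant, the set of $\lambda$ in the statement is the slit plane minus a discrete set, and is therefore connected. The identity theorem gives \eqref{ident}.
\end{proof}

The next lemma is where the two parts of \eqref{S} enter.

\begin{lem}\label{key}
Assume \eqref{S}. Let $z>0$ and $\sigma=m_{-1/H_z}$. Then $\Phi(\lambda_j(\mu))\to z$ for $\sigma$-almost every $\mu$.
\end{lem}
\begin{proof}
By \eqref{S2}, the measure $m_{H_z}$ is singular. Lemma \ref{bv}(a), with $P=-1/a$ and $P=1/b$, gives
\[
\frac{H_z}a\to\alpha:=\frac{\mathrm dm_{-1/a}}{\mathrm d\sigma}\ge0,\qquad-\frac{H_z}b\to\beta:=\frac{\mathrm dm_{1/b}}{\mathrm d\sigma}\ge0 .
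\]
Since $m_{-1/a}\perp m_{1/b}$, we have $\alpha\beta=0$ almost everywhere for $\sigma$. On the other hand, $H_z=a-zb$ yields
\[
\frac{H_z}a\cdot\Big(-\frac{H_z}b\Big)=-\frac{H_z}b+z\frac{H_z}a .
\]
Passing to the limit, we get $0=\beta+z\alpha$, and so $\beta=0$. It remains to note that $\Phi-z=H_z/b$.
\end{proof}

\subsection{The controllability criterion}

\begin{theorem}\label{suff}
Assume (H0), (H1) and \eqref{S}. Then $\mathrm L_T\mathcal D$ is dense in $\X_1$ for every $T>0$.
\end{theorem}
\begin{proof}
Let $\Lambda\in\X_1^*$ vanish on $\mathrm L_T\mathcal D$. We show that $\Lambda=0$.

\smallskip\noindent\textbf{Step 1:} \emph{$g_x=0$ for $x=\Res(z,\A)\B u$, where $z>z_0$ and $u\in\U$.}
Put
\[
\delta=\frac1{2\|\Res(z,\A)\|},\qquad x_n=\delta^n\Res(z,\A)^{n+1}\B u,\qquad h_n=g_{x_n}.
\]
Then $\|x_n\|_1\le C2^{-n}$. By \eqref{gx}, the norms of the $h_n$ in $\K(H_z)$ are summable. If $|\Phi(\lambda)-z|<\delta$, the Neumann series
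\[
\Res(\Phi(\lambda),\A)\B u=\sum_{n\ge0}\Big(\frac{z-\Phi(\lambda)}\delta\Big)^nx_n
\]
converges in $D_1(\A)$. For every nonreal $\lambda$ with this property, Lemma \ref{dual} gives
\begin{equation}\label{series}
h_0(\lambda)=-\sum_{n\ge1}\Big(\frac{z-\Phi(\lambda)}\delta\Big)^nh_n(\lambda).
\end{equation}
Let $\sigma=m_{-1/H_z}$. For $\sigma$-almost every $\mu$, Lemma \ref{key} shows that \eqref{series} applies at $\lambda_j(\mu)$ for large $j$, and that $z-\Phi(\lambda_j(\mu))\to0$. By Lemma \ref{bv}(c), the numbers $h_n(\lambda_j(\mu))$ are bounded uniformly in $n$ and $j$. Hence $h_0(\lambda_j(\mu))\to0$, and Lemma \ref{bv}(b) gives $h_0=0$.

\smallskip\noindent\textbf{Step 2:} \emph{These vectors $x$ span a dense subspace $M$ of $D_1(\A)$.}
By (H0), $M$ is dense in $\W$. So $\Res(z_0,\A)M$ is dense in $D_1(\A)$. The resolvent identity shows that $\Res(z_0,\A)M$ lies in the span of $M$ and of the vectors $\Res(z_0,\A)\B u$. The latter are limits in $D_1(\A)$ of $\Res(z,\A)\B u$ as $z\downarrow z_0$. This proves the claim, and the remark after \eqref{gx} gives $\Lambda=0$.
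\end{proof}

When \eqref{S} fails, there are explicit components of the state that the control cannot influence.

\begin{theorem}\label{obst}
Suppose that \eqref{S} fails. Then there are a nonzero finite positive measure $\tau$, compactly supported in $(0,\infty)$, and a linear injection $v\mapsto\Lambda_v$ from $D(\A^*)$ into $\X^*$, such that
\begin{equation}\label{cons}
\Lambda_v(\mathscr S(t)x)=\langle x,v\rangle\int e^{-\mu t}\dd\tau(\mu),\qquad x\in\W,\ t\ge0 .
\end{equation}
If $\B^*v=0$, then $\Lambda_v$ vanishes on the range of $\mathrm L_T$ for every $T>0$.
\end{theorem}
\begin{proof}
\textbf{Step 1:} \emph{There is such a measure $\tau$ for which $h=\mathcal C\tau$ satisfies $ah\in\K$ and $bh\in\K$.}
Let $P_1,P_2$ be nonconstant Pick functions such that $m_{-1/P_1}$ and $m_{-1/P_2}$ are not mutually singular on $(0,\infty)$. Let $\tau$ be a nonzero restriction of their minimum to a compact subset of $(0,\infty)$. Its density with respect to either measure is bounded and compactly supported. Hence $h\in\K(-1/P_i)$, and Lemma \ref{pick}(b) gives $P_ih\in\K(P_i)$ for $i=1,2$.

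If $\varrho_1$ and $\varrho_2$ are not mutually singular, take $P_1=a$ and $P_2=-b$, using \eqref{inv}. Otherwise, $m$ has a nonzero absolutely continuous part by \eqref{S2}. By Lemma \ref{pick}(a), the absolutely continuous parts of $m_{-1/H_1}$ and $m_{-1/H_2}$ are both equivalent to it. We may then take $P_1=H_1$ and $P_2=H_2$. This gives $(a-b)h\in\K$ and $(a-2b)h\in\K$, and the claim follows.

\smallskip\noindent\textbf{Step 2:} \emph{Construction of $\Lambda_v$.}
Write $ah=\xi_1+\mathcal C(\eta_1m)$ and $bh=\xi_2+\mathcal C(\eta_2m)$, with $\eta_i\in\mathrm L^2(m)$. Define
\[
\Lambda_v(\zeta,y)=\langle\zeta,\xi_1v-\xi_2\A^*v\rangle+\int\big\langle y(\mu),\eta_1(\mu)v-\eta_2(\mu)\A^*v\big\rangle\dd m(\mu).
\]
For $x\in D(\A)$, we get $\Lambda_v(\iota_\lambda x)=h(\lambda)\langle(a(\lambda)-b(\lambda)\A)x,v\rangle$. Therefore
\[
\Lambda_v(\iota_\lambda\F(\lambda)x)=h(\lambda)\langle x,v\rangle,\qquad x\in\W,\ \lambda\in\Sigma .
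\]
This is the Laplace transform of \eqref{cons}. Injectivity and the last assertion both follow from \eqref{cons}.
\end{proof}

\begin{theorem}\label{main}
Assume (H1). Let $f=0$, $T>0$ and $\mathcal N=D(\A^*)\cap\ker\B^*$.
\begin{itemize}
\item[(a)] If $\mathcal N\ne\{0\}$, then \eqref{SEq} is full-state approximately controllable on $J$ if and only if (H0) and \eqref{S} hold. If \eqref{S} fails, the closure of the range of $\mathrm L_T$ has codimension at least $\dim\mathcal N$.
\item[(b)] If $\mathcal N=\{0\}$, then \eqref{SEq} is full-state approximately controllable on $J$ for all kernels satisfying (Cd2).
\end{itemize}
\end{theorem}
\begin{proof}
(a) Sufficiency follows from Theorem \ref{suff}. The necessity of \eqref{S} and the bound on the codimension follow from Theorem \ref{obst}. If (H0) fails, some $v\ne0$ annihilates every $\Res(z,\A)\B u$ with $z>z_0$. Then $\langle\F(\lambda)\B u,v\rangle=0$ for large real $\lambda$, so $\langle\mathscr R(t)\B u,v\rangle=0$ for all $t$. Thus even the first component of the range of $\mathrm L_T$ is not dense.

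(b) Let $\Lambda\in\X^*$ vanish on the range of $\mathrm L_T$. For large real $\lambda$, Lemma \ref{dual} says that $\Res(\Phi(\lambda),\A)^*(\Lambda\circ\iota_\lambda)$ belongs to $\mathcal N$. Hence $\Lambda\circ\iota_\lambda=0$ for these $\lambda$. Every $g_x$ therefore vanishes identically, and $\Lambda=0$.
\end{proof}

\begin{rem}
An operator $\B$ with dense range, such as the one in the application of \cite{AN}, falls under (b). Controls acting on a subdomain fall under (a).
\end{rem}

\section{Semilinear control problem}\label{semi}

We now show that a bounded nonlinearity can neither create nor remove the obstruction. As in \cite{AN}, the proof rests on compactness and Schauder's theorem.

\begin{theorem}\label{nonlin}
Assume (H1) and (H2). Then \eqref{SEq} is full-state approximately controllable on $J$ if and only if the system with $f=0$ is. In particular, if $\mathcal N\ne\{0\}$, this happens if and only if (H0) and \eqref{S} hold.
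\end{theorem}
\begin{proof}
\textbf{Step 1:} \emph{The closure $\mathcal Q$ in $C(J;\W)$ of the set $\{\mathscr R*g:\|g(t)\|\le\gamma(t)\text{ a.e.}\}$ is convex and compact.}
Convexity is clear. For $\delta>0$, choose a step function $\mathscr R_\delta$ whose values are compact operators, which vanishes on $[0,\delta)$ and is within $\delta$ of $\mathscr R$ on $[\delta,T]$. Then
\[
\|\mathscr R*g-\mathscr R_\delta*g\|_{C(J;\W)}\le\delta\|\gamma\|_{\mathrm L^1}+\sup_J\|\mathscr R\|\,\sup_{|I|\le\delta}\int_I\gamma ,
\]
where $I$ runs over subintervals of $J$. The right side tends to zero with $\delta$. For fixed $\delta$, the functions $\mathscr R_\delta*g$ are equicontinuous and take values in a fixed compact set. The Arzel\`a--Ascoli theorem gives the claim.

\smallskip\noindent\textbf{Step 2:} \emph{Sufficiency.}
The map $Ev=(v(T),\int_0^Te^{-\mu(T-s)}v(s)\dd s)$ is bounded from $C(J;\W)$ to $\X$. Fix $\psi$, $X^1$ and $\epsilon$. Let $w^\psi$ and $X^\psi$ be the solution and the full state of the linear system with $u=0$. The compact set $X^1-X^\psi(T)-E\mathcal Q$ is covered by finitely many open balls of radius $\epsilon$ with centres $\mathrm L_Tu_i$. A subordinate partition of unity gives a continuous map $v\mapsto u(v)=\sum\chi_i(v)u_i$ on $\mathcal Q$ such that
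\begin{equation}\label{sel}
\|X^\psi(T)+\mathrm L_Tu(v)+Ev-X^1\|_\X\le\epsilon .
\end{equation}
Let $w^v=w^\psi+\mathscr R*\B u(v)+v$ on $J$, extended by $\psi$ to negative times. By (H2) and dominated convergence, $v\mapsto\mathscr R*f(\cdot,w^v_\cdot)$ maps $\mathcal Q$ continuously into itself. Schauder's theorem provides a fixed point $v$. Then $w^v$ is a mild solution with control $u(v)$, and \eqref{sel} is the required estimate.

\smallskip\noindent\textbf{Step 3:} \emph{Necessity.}
Suppose that $\Lambda\in\X^*\setminus\{0\}$ vanishes on the range of $\mathrm L_T$. Every mild solution with $\psi=0$ satisfies $|\Lambda(X(T))|\le\max_{v\in\mathcal Q}|\Lambda(Ev)|$. So the terminal states are not dense.
\end{proof}

\section{Application}\label{app}

Let $\Omega\subset\R^d$ be a bounded connected open set with smooth boundary. Let $\omega\subset\Omega$ be a nonempty open set with $\Omega\setminus\overline\omega\ne\emptyset$. We consider
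\begin{equation}\label{heat}
\left\{\begin{aligned}
&\partial_t\Big[w+\int_{-\infty}^tk_1(t-s)w(s)\dd s\Big]=\Delta w+\int_{-\infty}^tk_2(t-s)\Delta w(s)\dd s+\mathbf 1_\omega u+f(t,w_t),\\
&w|_{\partial\Omega}=0,\qquad w_0=\psi .
\end{aligned}\right.
\end{equation}
Take $\W=\mathrm L^p(\Omega)$ and $\U=\mathrm L^p(\omega)$, with $1<p<\infty$. The Dirichlet Laplacian satisfies (Cd1) and (H1). If $v$ annihilates all vectors $\Res(z,\Delta)\B u$, then $e^{t\Delta}v=0$ on $\omega$ for $t>0$. Analyticity in space gives $v=0$, so (H0) holds. Finally, $\mathcal N$ contains $C_c^\infty(\Omega\setminus\overline\omega)$.

\subsection{The full state and the energy}
When $p=2$ and $f=0$, we consider solutions for all $t\ge0$ and extend the controls by zero after time $T$. The energy is
\[
\mathscr E(t)=\|w(t)\|^2+\int\mu\|y(t,\mu)\|^2\dd\nu_1(\mu)+\int\|\nabla y(t,\mu)\|^2\dd\nu_2(\mu).
\]

\begin{theorem}\label{heatthm}
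Let the kernels satisfy (Cd2), and let $T>0$.
\begin{itemize}
\item[(a)] If $f$ satisfies (H2), then \eqref{heat} is full-state approximately controllable on $J$ if and only if \eqref{S} holds.
\item[(b)] Let $p=2$ and $f=0$. Then \eqref{S} holds if and only if, for every admissible history and every $\epsilon>0$, some control on $J$ gives $\mathscr E(t)\le\epsilon$ for all $t\ge T$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (a) is a case of Theorem \ref{nonlin}. We prove (b).

\smallskip\noindent\textbf{Step 1:} \emph{Dissipation.}
Let $(e_n)$ be a real orthonormal basis with $-\Delta e_n=\kappa_ne_n$ and $0<\kappa_1\le\kappa_2\le\cdots$. Subscripts $n$ denote coefficients in this basis. The mild solution satisfies
\[
w_n+k_1*w_n+\kappa_n1*(w_n+k_2*w_n)=w_n(0)+1*(\B u+f_\psi)_n .
\]
Thus $w_n+k_1*w_n$ is locally absolutely continuous. Convolving with the resolvent kernel $r_1$ shows that $w_n$ is too. We have
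\[
\partial_ty_n=w_n-\mu y_n=e^{-\mu t}\big(w_n(0)-\mu y_n(0,\mu)\big)+e^{-\mu\cdot}*w_n' .
\]
On bounded time intervals, $\partial_ty_n$ is therefore integrable for $\mathrm dt\dd\nu_1$, and $y_n$ is integrable for $\mathrm dt\dd\nu_2$. The equation becomes
\[
w_n'+\int\partial_ty_n\dd\nu_1+\kappa_nw_n+\kappa_n\int y_n\dd\nu_2=(\B u)_n .
\]
Multiply by the conjugate of $w_n=\partial_ty_n+\mu y_n$, take real parts, integrate in time and sum over $n$. Dropping two nonnegative terms, we obtain
\begin{equation}\label{diss}
\mathscr E(t_2)+2\int_{t_1}^{t_2}\|\nabla w\|^2\dd t\le\mathscr E(t_1)\qquad\text{whenever }u=0\text{ on }(t_1,t_2).
\end{equation}

\noindent\textbf{Step 2:} \emph{The equivalence.}
Let $\X_E$ be the space of states of finite energy. The embeddings $\X_1\subset\X_E\subset\X$ are continuous, and truncating eigenfunction expansions shows that $\X_1$ is dense in $\X_E$. By \eqref{diss}, the uncontrolled state at time $T$ lies in $\X_E$. Under \eqref{S}, Theorem \ref{suff} gives a control with $\mathscr E(T)\le\epsilon$, and \eqref{diss} preserves this bound.

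If \eqref{S} fails, take a real $v\in\mathcal N\setminus\{0\}$. Let $\psi(0)=v$ and $\psi(s)=0$ for $s<0$. By Theorem \ref{obst}, every control gives
\[
\Lambda_v(X(T))=\|v\|^2\int e^{-\mu T}\dd\tau>0 .
\]
Hence $\mathscr E(T)$ has a positive lower bound that does not depend on the control.
\end{proof}

\begin{Ex}
We illustrate condition \eqref{S}.
\begin{itemize}
\item[(i)] If one kernel vanishes, \eqref{S} says that the relaxation measure of the other is singular. This covers every sum of exponentials allowed by (Cd2), even with a dense set of rates. It also covers the Cantor measure.
\item[(ii)] If either kernel contains a term $t^{-\beta}e^{-ct}$, with $0<\beta<1$ and $c\ge0$, then \eqref{S} fails. For $k_2=0$, it holds for every approximation of $k_1$ by a finite positive sum of exponentials.
\item[(iii)] If $k_j=c_je^{-\mu_jt}$ with $c_j>0$, then $r_j=c_je^{-(\mu_j+c_j)t}$. So \eqref{S} fails exactly when $\mu_1+c_1=\mu_2+c_2=:\mu_*$. In this case the obstruction can be seen directly. For $f=0$, the equation factors as
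\[
(\partial_t+\mu_*)\big[w-\mu_1y(t,\mu_1)-\Delta y(t,\mu_2)\big]=\mathbf 1_\omega u .
\]
\item[(iv)] If $\nu_1$ and $\nu_2$ are singular, then the pair $(k_1,ck_2)$ satisfies \eqref{S} for all but countably many $c>0$. Indeed, the creep measure of $ck_2$ is singular, so it is carried by the set where $\widehat k_2(-\mu+i0)=-1/c$. These sets are disjoint, and $\varrho_1$ charges only countably many of them.
\end{itemize}
\end{Ex}

\subsection{The future temperature}
One may ask for less than a small energy, namely that $\int_T^\infty\|w\|^2\dd t$ be small. By \eqref{diss}, condition \eqref{S} is sufficient for this. We show that it is not necessary, and that no condition on the kernels alone can replace it. Let $\dist_\Omega$ be the distance defined by paths in $\Omega$, and put
\[
L=\sup_{x\in\Omega}\dist_\Omega(x,\omega).
\]

\begin{theorem}\label{geo}
Let $p=2$, $f=0$, $T>0$ and $\ell>0$. Take $k_2=0$ and
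\[
k_1(t)=\frac2{\ell^2}\int_3^\infty e^{-\mu t}\arccosh(\mu-2)\frac{\mathrm d\mu}\mu .
\]
\begin{itemize}
\item[(a)] If $L<\ell$, then for every admissible history the functions $w|_{(T,\infty)}$, obtained with controls on $J$, are dense in $\mathrm L^2(T,\infty;\mathrm L^2(\Omega))$.
\item[(b)] If $L>\ell$, there is an admissible history for which $\inf_u\int_T^\infty\|w\|^2\dd t>0$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Step 1:} \emph{The symbol.}
Let $q_0=\arccosh2$. The function $\arccosh^2(2+\lambda)$ is a Pick function. It is holomorphic off $(-\infty,-3]$ and is $o(|\lambda|)$ at infinity. Its imaginary part at $-\mu+i0$ is $2\pi\arccosh(\mu-2)$ for $\mu>3$. Comparing Pick representations, we find
\[
a(\lambda)=\lambda+\ell^{-2}\big(\arccosh^2(2+\lambda)-q_0^2\big).
\]
For $q\in\C$, put $\lambda=\cosh q-2$ and $z(q)=\lambda+\ell^{-2}(q^2-q_0^2)$. Thus $z(q)=a(\lambda)$ when $q$ is the principal value of $\arccosh(2+\lambda)$. Define
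\[
C_\lambda(s)=\cosh\Big(s\sqrt{\Delta-\lambda+q_0^2/\ell^2}\Big).
\]
This operator is entire in $\lambda$, with norm at most $\exp(|s|\sqrt{|\lambda|+q_0^2/\ell^2})$. Integration on each eigenfunction gives, for $q\ne0$ and $z(q)\in\rho(\Delta)$,
\begin{equation}\label{wave}
\Res(z(q),\Delta)\big(\cosh q-C_\lambda(\ell)\big)=\frac\ell q\int_0^\ell\sinh\big(q(1-s/\ell)\big)C_\lambda(s)\dd s .
\end{equation}

\noindent\textbf{Step 2:} \emph{Duality.}
Choose $\delta\in(0,1)$ with $a(-\delta)>-\kappa_1$. As $a$ is nonreal off the real axis and increasing on $(-3,\infty)$, we can translate $\Gamma$ so that its vertex is $-\delta$. In particular, $\mathscr R$ decays exponentially. For $g\in\mathrm L^2(0,\infty;\mathrm L^2(\Omega))$, put $G(\lambda)=\int_0^\infty e^{\lambda s}g(s)\dd s$ for $\operatorname{Re}\lambda<0$. For $t>0$,
\[
\pi_x(t):=\int_0^\infty\langle\mathscr R(t+s)x,g(s)\rangle\dd s=\frac1{2\pi i}\int_\Gamma e^{\lambda t}Q_x(\lambda)\dd\lambda,\qquad Q_x=\langle\F x,G\rangle .
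\]
So $\pi_x$ is analytic. The functional $\int_0^\infty\langle w(T+s),g(s)\rangle\dd s$ is therefore independent of the control if and only if $\pi_{\B u}\equiv0$ for all $u\in\U$.

The Laplace transform of $\pi_x$ is the Cauchy integral of $Q_x$ over $\Gamma$. If $\pi_x\equiv0$, this integral vanishes to the right of $\Gamma$. The Plemelj jump formula then shows that $Q_x$ extends holomorphically to the whole half-plane $\operatorname{Re}\lambda<0$.

\smallskip\noindent\textbf{Step 3:} \emph{Proof of (a).}
All futures lie in $\mathrm L^2$ by \eqref{diss}. Suppose that $\pi_{\B u}\equiv0$ for all $u$. We must show that $g=0$. The set $\{q:\operatorname{Re}\cosh q<2\}$ is connected, since each of its points is joined to the imaginary axis by a horizontal segment inside it. By meromorphic continuation,
\[
\langle\Res(z(q),\Delta)\B u,G(\lambda)\rangle=Q_{\B u}(\lambda),\qquad\lambda=\cosh q-2,
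\]
throughout this set.

Fix $q\in(0,q_0)$ with $z(q)\in\rho(\Delta)$. This excludes only finitely many values. The points $q_j=q+2\pi ij$, $j\in\mathbb Z$, all give the same $\lambda$, and $|\operatorname{Im}z(q_j)|=4\pi q|j|/\ell^2$. Letting $j\to\infty$, we find $Q_{\B u}(\lambda)=0$. Hence $\Res(z(q_j),\Delta)G(\lambda)=0$ on $\omega$ for every $j$.

The operator $\cosh q-C_\lambda(\ell)$ is boundedly invertible. Indeed, all but finitely many of its eigenvalues are at least $\cosh q-1$, and none vanishes because $z(q)\in\rho(\Delta)$. Write $G(\lambda)=(\cosh q-C_\lambda(\ell))v$, and let $\Theta(s)=(C_\lambda(s)v)|_\omega$. Formula \eqref{wave} at $q_j$ gives
\[
\int_0^\ell e^{2\pi ijs/\ell}e^{qs/\ell}\big[\Theta(\ell-s)-e^{-q}\Theta(s)\big]\dd s=0,\qquad j\in\mathbb Z .
\]
Thus $\Theta(\ell-s)=e^{-q}\Theta(s)$ on $[0,\ell]$. Applying this twice yields $\Theta=0$.

The function $V(s)=C_\lambda(s)v$ is even in $s$. It solves an equation $V_{ss}=\Delta V+cV$ with a constant $c$, and vanishes on $(-\ell,\ell)\times\omega$. By John's global form of Holmgren's theorem \cite{Jo}, such a solution vanishes where $|s|+\dist_\Omega(x,\omega)<\ell$. Since $L<\ell$, we get $v=0$. So $G(\lambda)=0$ for uncountably many $\lambda\in(-1,0)$, and $g=0$.

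\smallskip\noindent\textbf{Step 4:} \emph{Proof of (b).}
Choose a nonzero $v\in C_c^\infty(\Omega)$ whose support is at distance greater than $\ell$ from $\omega$. By finite speed of propagation, $C_\lambda(s)v=0$ on $\omega$ for $|s|\le\ell$. This holds for real $\lambda$, and hence for all $\lambda$. Set
\[
G(\lambda)=e^{-(-\lambda)^{2/3}}\big(2+\lambda-C_\lambda(\ell)\big)v .
\]
This function is not identically zero. It belongs to the Hardy space $H^2$ of the left half-plane, so it comes from some $g$ as in Step 2. By \eqref{wave}, $\F(\lambda)G(\lambda)=0$ on $\omega$ for $\lambda\in\Gamma$. The functional defined by $g$ is therefore independent of the control.

Choose $n$ with $G_n=\langle e_n,G\rangle\not\equiv0$. The function $Q_{e_n}=G_n/(a+\kappa_n)$ does not extend across $(-\infty,-3)$, because $a$ has a jump there. So $\pi_{e_n}\not\equiv0$, and $\pi_{e_n}(T+t_0)\ne0$ for some $t_0>0$. Take the history $\psi(s)=\mathscr R(s+t_0)e_n$ on $[-t_0,0]$, and zero before $-t_0$. It is admissible, and its uncontrolled continuation is $\mathscr R(t+t_0)e_n$. For every control, the functional then equals $\pi_{e_n}(T+t_0)\ne0$. This proves (b).
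\end{proof}

\section{Concluding remarks}

For scalar completely monotone kernels and an analytic generator with compact resolvent, Theorems \ref{main} and \ref{nonlin} settle the approximate controllability of the full state, with or without a bounded nonlinearity. For a localized control, the contribution of the memory is entirely described by \eqref{S}. Theorem \ref{geo} shows that the corresponding question for the future temperature can depend on the geometry as well.

Several cases are not covered. These include kernels that depend on space or are not completely monotone, such as the kernel $t^\alpha e^{-\kappa t}$ in the example of \cite{AN}. We have also left open the critical case $L=\ell$ of Theorem \ref{geo}. A natural next problem is the hyperbolic model without instantaneous conductivity, where a minimal control time must enter the criterion.

\end{document}
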